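# On the Number of Words Needed to Estimate the Eigenspace Overlap Score

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenspace overlap score of May, Zhang, Dao and Ré ranks compressed word embeddings without training downstream models, but computing it requires the whole vocabulary. We determine how far this cost can be reduced when the rows of the two embeddings are independent samples from a centered Gaussian law with unknown, arbitrarily conditioned covariance. For every number $m$ of rows read and every pair of dimensions $k\le d$, we find the minimax error up to absolute constants, provided the vocabulary exceeds a constant multiple of $\max(m,d)$. When $k=d$, the error passes through four regimes as $m$ grows: $(d-m)/d$, $1/\sqrt d$, $1/(m-d)$ and $1/\sqrt{dm}$. In particular, exactly $d$ rows determine the score to within $\Theta(1/\sqrt d)$, although the score of those rows is always one. The upper bound uses a closed-form correction of the score of a subsample, and the lower bound holds for all estimators. Finally, we show that the correction remains consistent for uniformly quantized, well-conditioned Gaussian embeddings.

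## 1 Introduction

Word embeddings are often compressed before deployment, and one must then choose among many compressed versions. May et al. [1] proposed making this choice with the *eigenspace overlap score*, which compares the column spans of the original and compressed matrices. They proved that it determines the average excess loss of linear regression, and found that it predicts the performance of neural models well. Its practical appeal is that it is cheaper than training. Still, for $n$ words in dimension $d$, it reads all $n$ rows and takes time $O(nd^2)$.

We ask how far this cost can be improved: how many words must *any* procedure look at to estimate the score to accuracy $\varepsilon$? Two observations make the answer unclear. First, the score of $m$ sampled rows can have bias of order $d/m$, even after the classical correction, so these estimators need order $d/\varepsilon$ rows. Second, when $m\le d$ the column spans of the sampled matrices carry no information about the score.

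We answer the question for jointly Gaussian rows with unknown covariance. Our contributions are as follows.

- **A formula for the score of a subsample.** The score of $m$ rows concentrates around an explicit function of the population score alone (Theorem 1). The bound is informative as soon as $m$ exceeds $d$ by a large constant.
- **The minimax error.** Inverting this function, after deleting a suitable number of columns, gives an estimator that runs in time $O(md^2)$. We prove a matching lower bound for all estimators, all $m$, and all compressed dimensions $k\le d$, when $n$ is a large enough multiple of $\max(m,d)$ (Theorem 2). For $k=d$, small error $\varepsilon$ takes $d-\Theta(\varepsilon d)$ rows if $\varepsilon\gg d^{-1/2}$, and $d+\Theta\big(1/\varepsilon+1/(d\varepsilon^2)\big)$ rows if $\varepsilon\ll d^{-1/2}$.
- **Selection and quantization.** The same rate gives the smallest gap in score that a selection rule can resolve (Corollary 3). Outside the Gaussian model, the estimator is consistent under a fourth-moment condition, which covers uniform quantization of well-conditioned Gaussian embeddings (Theorem 4).

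To our knowledge, earlier minimax results for this quantity concern only $k=1$.

Section 2 sets up the problem and Section 3 states the results. Section 4 discusses related work and Section 5 concludes. The proofs are in the appendices.

## 2 Background and Motivation

### 2.1 The Eigenspace Overlap Score

Let $X\in\mathbb R^{n\times d}$ and $\tilde X\in\mathbb R^{n\times k}$ have full column rank, with $1\le k\le d$. Let $P$ and $\tilde P$ be the orthogonal projections onto their column spans. The score of [1] is
$$\mathcal E(X,\tilde X)=\tfrac1d\operatorname{tr}(P\tilde P).$$
By Theorem 1 of [1], the expected excess squared loss of $\tilde X$ on a random isotropic task in the span of $X$ is $\frac dn(1-\mathcal E)$, minus a term that depends only on the dimensions and the noise level. Estimating the score is therefore equivalent to predicting this loss.

### 2.2 Estimation from Sampled Rows

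In the *Gaussian model*, the rows $(x_i,\tilde x_i)$ are independent samples from an unknown centered Gaussian law on $\mathbb R^{d+k}$. The covariances $\Sigma$ of $x$ and $\tilde\Sigma$ of $\tilde x$ are nonsingular and otherwise arbitrary. Define
$$\tau=\big\|\Sigma^{-1/2}\,\mathbb E[x\tilde x^T]\,\tilde\Sigma^{-1/2}\big\|_F^2\in[0,k].$$
This is the sum of the squared canonical correlations. As $n\to\infty$, the score converges to the *population score* $\tau/d$. We allow $n=\infty$ with this meaning.

An estimator $\hat{\mathcal E}$ reads the pairs $(x_i,\tilde x_i)$ for $m$ words, which it may choose adaptively. Since the rows are i.i.d., it always sees an i.i.d. sample. The minimax error is
$$\mathcal R(m)=\inf_{\hat{\mathcal E}}\ \sup\ \Big(\mathbb E\big(\hat{\mathcal E}-\mathcal E(X,\tilde X)\big)^2\Big)^{1/2},$$
where the supremum is over the laws in the model. Throughout, we write
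$$r=m-d,\qquad s=m-k,\qquad g_n(t)=t+\frac{(d-t)(k-t)}{n-t},\qquad g_\infty(t)=t .$$
Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

### 2.3 Two Motivating Observations

- **The usual estimators are biased.** Let $\mathcal E_m$ be the score of the $m$ sampled rows. Take $k=d$ large, $m=2d$, and population score $1/2$. Theorem 1 below gives $\mathcal E_m\approx 2/3$. The correction modeled on adjusted $R^2$ [2] is $1-\frac m{m-d}(1-\mathcal E_m)\approx1/3$.
- **Column spans are uninformative for $m\le d$.** The sampled columns of $X$ then span $\mathbb R^m$, as noted by Kornblith et al. [3]. For $k=d$ and $n=\infty$, any estimator that uses only the two spans therefore has worst-case error at least $1/2$.

## 3 A New Estimator and Its Optimality

### 3.1 The Score of a Subsample

Let $P_m$ and $\tilde P_m$ be the projections onto the column spans of the sampled matrices. Our estimator uses the overlap of the orthogonal complements,
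$$T=\operatorname{tr}\big((I-P_m)(I-\tilde P_m)\big).$$
For full-rank samples with $m>d$, we have $T=m-d-k+d\,\mathcal E_m$.

**Theorem 1.** *There are absolute constants $s_0$ and $C$ such that, in the Gaussian model with $r\ge1$ and $s\ge s_0$,*
$$\mathbb E\left(\frac{(m-\tau)\,T}{rs}-1\right)^2\le\frac{C}{rs}\cdot\frac{k-\tau}{m-\tau}.$$

Thus $T\approx rs/(m-\tau)$, or equivalently $d\,\mathcal E_m\approx g_m(\tau)$. The canonical correlations enter only through their sum. When $k=d$, the two complements have dimension only $r$, yet their overlap determines $m-\tau$ to relative error $O(1/r)$, however large $d$ is.

### 3.2 The Minimax Error

Deleting $j$ columns from each embedding changes $\tau$ by at most $2j$, while it increases both $r$ and $s$ by $j$. This suggests the following estimator.

**Definition 1.** Let $j$ be an integer with $0\le j<k$ and $r+j\ge1$. Delete the last $j$ columns of both sampled matrices, and let $T_j$ be the overlap of the resulting complements. Let $\hat\tau_j$ be the point of $[0,k-j]$ nearest to
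$$m-\frac{(r+j)(s+j)}{T_j},$$
with $\hat\tau_j=0$ if $T_j=0$. The *corrected score* is $g_n(\hat\tau_j)/d$.

The next theorem shows that no estimator improves on this trade-off. Define
$$V(j)=\sqrt{\frac{km}{(r+j)(s+j)}},\qquad \Delta=\min\Big\{k,\ \min_{j\in\mathbb Z,\ j\ge0,\ r+j\ge1}\big(j+V(j)\big)\Big\}.$$

**Theorem 2.** *There are absolute constants $c,C,C_0>0$ such that, in the Gaussian model, for all $1\le k\le d$, $m\ge1$ and $C_0\max(m,d)\le n\le\infty$,*
$$c\,\frac\Delta d\le\mathcal R(m)\le C\,\frac\Delta d .$$
*If $\Delta<k$, the corrected score with the minimizing $j$ attains the upper bound. Otherwise the constant $0$ attains it.*

For $k=d$ we have $V(j)=\sqrt{dm}/(r+j)$, and minimizing over $j$ gives four regimes.

| Rows read | Order of $\mathcal R(m)$ |
|---|---|
| $m\le d-\sqrt d$ | $(d-m)/d$ |
| $d-\sqrt d\le m\le d+\sqrt d$ | $1/\sqrt d$ |
| $d+\sqrt d\le m\le 2d$ | $1/(m-d)$ |
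| $m\ge2d$ | $1/\sqrt{dm}$ |

The score is invariant under changes of basis in either embedding, but an optimal estimator cannot always be. At $m=k=d$, imposing this invariance raises the error from order $1/\sqrt d$ to a constant. The behavior at $m=d$ also depends on $k$: for $k\le d/2$, the error has order $k^{1/3}/d$.

The lower bound hides a weak random matching among the last coordinates of the two embeddings. It then masks these coordinates with large linear combinations of the others. The resulting laws are ill-conditioned, and we do not claim the lower bound when the condition numbers are bounded or the compression map is known. Theorem 1 and the upper bound are proved in Appendix B, and the lower bound in Appendix C.

### 3.3 Selection from Sampled Rows

We now apply these bounds to the selection problem of [1].

**Corollary 3.** *Suppose that an embedding and two $k$-dimensional candidates have i.i.d. centered jointly Gaussian rows with nonsingular marginal covariances, and that the two population scores differ by at least $\gamma>0$. If $\gamma\ge C\Delta/d$, then $m$ rows suffice to identify the higher score with probability at least $0.9$. If $\gamma\le c\Delta/d$, every rule that reads $m$ rows fails with probability at least $1/4$ on some such law.*

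### 3.4 Uniformly Quantized Embeddings

A quantized row is not Gaussian, so we give a separate result for this case. Let the rows be i.i.d. with nonsingular second moment matrices $\Sigma$ and $\tilde\Sigma$, and define $\tau$ as before. Put $z=(\Sigma^{-1/2}x,\tilde\Sigma^{-1/2}\tilde x)$, and consider the condition
$$\operatorname{Var}(z^TAz)\le K_0\|A\|_F^2\quad\text{for all matrices }A. \tag{1}$$

**Theorem 4.** *(a) Fix $K_0$ and $\delta>0$. Let $d\to\infty$ with $k\le d$ and $(1+\delta)d\le m\le2d$. If (1) holds, then $(\hat\tau_0-\tau)/d\to0$ in probability.*

*(b) Let $Q$ clip to a fixed symmetric interval and round to the nearest point of its uniform $b$-bit grid. Let $x\sim N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and let $\tilde x=Q(x)$ entrywise. Then (1) holds with $K_0$ depending only on $\kappa$ and $Q$.*

Deleting columns preserves (1), because the new whitened vector is the image of $z$ under a matrix with orthonormal rows. Hence, for $k=d$ and fixed $\delta<1/2$, reading $d$ rows and taking $j=\lceil\delta d\rceil$ estimates the population score to within $2\delta+o(1)$ in probability. Theorem 4 is proved in Appendix D.

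## 4 Related Work

Up to normalization, the score is Pillai's trace, which is also used to compare neural representations [3]. Classical bias corrections include those of Olkin and Pratt [4] for $k=1$ and Serlin [2] for general $k$. Avron et al. [5] approximate all canonical correlations of fixed incoherent matrices from order $d\log d/\varepsilon^2$ sampled rows. Their guarantee needs no distributional model, but uses many more rows.

For $k=1$, estimating $\tau$ means estimating the proportion of explained variance. Dicker [6], Verzelen and Gassiat [7], and Kong and Valiant [8] study this problem in high dimension. The last of these is the closest earlier work. It shows that $o(d)$ samples suffice under bounded conditioning, while order $d$ are needed without such assumptions. Theorem 2 gives the rate for every $k$. At $m=d$, it shows that $\tau/k$ cannot be estimated consistently for bounded $k$, but can be when $k\to\infty$.

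Random matrix theory describes sample canonical correlations when the dimensions are proportional to the sample size, under independence [9] and with finitely many signals [10]. Ma and Li [11] give minimax rates for the leading canonical directions. Our bounds allow arbitrary canonical correlations and include the range $m-d=o(d)$. A denominator analogous to $m-\tau$ appears in the analysis of least squares ensembles by LeJeune et al. [12], which corresponds to correlations in $\{0,1\}$.

Several of our tools are borrowed. Adding unobserved samples and using exchangeability is familiar from leave-one-out analysis. Second-moment calculations over the cycles of a random permutation are used to detect correlated databases [13]. The proof of Theorem 4 uses the resolvent method under a condition of the type introduced by Bai and Zhou [14].

## 5 Conclusion and Future Work

For Gaussian rows with unknown covariance, we determined up to constants how accurately the eigenspace overlap score can be estimated from $m$ words. Three questions remain open here: the sharp constants, the rate under a bound on the condition number, and whether the rates of Theorem 2 hold for quantized rows, where we proved only consistency. We have not tested the estimator on trained embeddings.

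## A Background

Write $\mathcal W_k(m)$ for the law of $G^TG$, where $G$ is an $m\times k$ standard Gaussian matrix. Let $S\sim\mathcal W_k(m)$ and $s=m-k$. We use the following standard facts.

**(F1)** [15] If $s\ge4$ and $\Psi$ is symmetric, then
$$\mathbb E\operatorname{tr}(\Psi S^{-1})=\frac{\operatorname{tr}\Psi}{s-1},\qquad \operatorname{Var}\operatorname{tr}(\Psi S^{-1})=\frac{2(\operatorname{tr}\Psi)^2+2(s-1)\operatorname{tr}\Psi^2}{s(s-1)^2(s-3)} .$$

**(F2)** [16, Theorem 3.2.11] If $s\ge0$ and $J\in\mathbb R^{k\times l}$ has orthonormal columns, then $(J^TS^{-1}J)^{-1}\sim\mathcal W_l(s+l)$.

**(F3)** (Hypercontractivity.) For $p\ge2$, the $L^p$ norm of a polynomial of degree at most two in Gaussian variables is at most $p-1$ times its $L^2$ norm.

**(F4)** Let $p_K$ be the centered Gaussian density with covariance $\Sigma_K=\begin{pmatrix}I&K\\K^T&I\end{pmatrix}$. If $\|K\|,\|K'\|<1$, Gaussian integration gives
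$$\int\frac{p_Kp_{K'}}{p_0}=\det\big(I-(\Sigma_K-I)(\Sigma_{K'}-I)\big)^{-1/2}=\det(I-KK'^T)^{-1}.$$

**(F5)** (Le Cam's method [17].) Suppose a parameter equals $\theta_0$ under one prior and $\theta_1$ under another, and the two marginal laws of the data are within total variation distance $1/4$. Then every estimator has worst-case root mean squared error at least $|\theta_1-\theta_0|/4$.

## B The Corrected Score: Upper Bounds

In the appendices, $X$ and $Y$ denote the sampled $m\times d$ and $m\times k$ matrices, and $\mathcal E$ denotes the score of the full embeddings.

### B.1 Proof of Theorem 1

Put
$$\psi=k-\tau,\qquad\beta=\frac s{s+\psi}=\frac{s}{m-\tau},\qquad\zeta^2=\frac{\psi}{s(s+\psi)} .$$
We must show that $\mathbb E(T/(r\beta)-1)^2\le C\zeta^2/r$. If $\psi=0$, the span of $Y$ lies in that of $X$ and $T=r$, so assume $\psi>0$. We will use
$$r\le s,\qquad\zeta\le s^{-1/2},\qquad \beta\sqrt\psi/s\le\zeta,\qquad\beta\psi/s^{3/2}\le\zeta. \tag{2}$$

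For a random matrix, the notation $M=O(y)$ means that $(\mathbb E\|M\|^p)^{1/p}\le C_py$ for each fixed $p$, once $s$ exceeds a threshold depending only on $p$. By Hölder's inequality, these bounds can be multiplied. Only finitely many values of $p$ are used, which determines $s_0$.

**Step 1: Express $T$ through residuals.** Invertible changes of basis preserve $T$ and $\tau$, so assume $\Sigma=I$ and $\tilde\Sigma=I$. Then $Y=X\Omega+G\Psi^{1/2}$, where $\Omega=\mathbb E[x\tilde x^T]$, $\Psi=I-\Omega^T\Omega$, and $G$ is standard Gaussian and independent of $X$. Here $0\preceq\Psi\preceq I$ and $\operatorname{tr}\Psi=\psi$.

Let $U_\perp\in\mathbb R^{m\times r}$ be an orthonormal basis of the complement of the span of $X$, chosen as a function of $X$. Set
$$W=Y^TU_\perp=\Psi^{1/2}G^TU_\perp,\qquad H=Y^TP_mY,\qquad S=H+WW^T=Y^TY.$$
The columns of $W$ are i.i.d. $N(0,\Psi)$. They are independent of $(X,P_mG)$, and hence of $H$. Moreover, $S\sim\mathcal W_k(m)$ and
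$$T=r-\operatorname{tr}(W^TS^{-1}W).$$

**Step 2: Add two unobserved residuals.** The difficulty is that $W$ and $S$ are dependent. Let $W'$ consist of two further independent $N(0,\Psi)$ columns, and define
$$W_+=[W,W'],\qquad S_+=H+W_+W_+^T,\qquad A^+=\beta^{-1}\big(I-W_+^TS_+^{-1}W_+\big).$$
Given $H$, the $r+2$ columns of $W_+$ are exchangeable. Thus every $2\times2$ principal submatrix of $A^+$ has the law of the last one, which we call $A$. By the Woodbury identity,
$$A=\beta^{-1}(I+K)^{-1},\qquad K=W'^TS^{-1}W',$$
and here $W'$ *is* independent of $S$. The same identity gives
$$S^{-1}=S_+^{-1}+S_+^{-1}W'(\beta A)^{-1}W'^TS_+^{-1}.$$
Writing $a_i=(A^+_{i,r+1},A^+_{i,r+2})^T$, we obtain
$$\frac T{r\beta}-1=\frac1r\sum_{i=1}^r(A^+_{ii}-1)-\frac1r\sum_{i=1}^ra_i^TA^{-1}a_i. \tag{3}$$

**Step 3: Bound the two averages.** By Lemma 5 below and exchangeability, the first average in (3) has second moment at most $C\zeta^2/r+C\zeta^2/s$. The lemma also gives $a_i=O(\zeta)$ and $A^{-1}=O(1)$, so the second average has second moment at most $C\zeta^4$. By (2), both bounds are at most $C\zeta^2/r$. ∎

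**Lemma 5.** *We have $A-I=O(\zeta)$, $A^{-1}=O(1)$, and $|\mathbb E(A_{11}-1)(A_{22}-1)|\le C\zeta^2/s$.*

*Proof.* Let $\Gamma=W'^TW'$. The polar decomposition of $W'$ and (F2) show that $K$ has the law of $\Gamma^{1/2}B^{-1}\Gamma^{1/2}$, where $B\sim\mathcal W_2(s+2)$ is independent of $\Gamma$. This also holds for $k=1$, where both matrices have the law of $\Gamma/\chi^2_{s+1}$. We use this representation of $K$.

Put $F=B-(s+2)I$. By (F3) and $\operatorname{tr}\Psi^2\le\min(\psi,\psi^2)$,
$$\Gamma-\psi I=O(\sqrt\psi),\qquad\Gamma=O(\psi),\qquad F=O(\sqrt s).$$
Since $\|\Gamma^{1/2}-\sqrt\psi I\|\le\|\Gamma-\psi I\|/\sqrt\psi$, it follows that $\Gamma^{1/2}F\Gamma^{1/2}=\psi F+O(\sqrt{\psi s})$. The diagonal entries of $B^{-1}$ have the law of $1/\chi^2_{s+1}$, so $B^{-1}=O(1/s)$. Applying the identity $sB^{-1}=I-B^{-1}(F+2I)$ twice gives $sB^{-1}=I-F/s+O(1/s)$. Therefore
$$K=\frac\Gamma s-\frac{\psi F}{s^2}+O\Big(\frac{\sqrt\psi}{s^{3/2}}+\frac\psi{s^2}\Big).$$
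Define $Z=\beta(K-\frac\psi sI)$, so that $A=(I+Z)^{-1}$. By (2),
$$Z=L+O(\zeta/\sqrt s),\qquad L=\frac\beta s(\Gamma-\psi I)-\frac{\beta\psi}{s^2}F=O(\zeta). \tag{4}$$
In particular, $A^{-1}=O(1)$.

Next we show that $A=O(1)$. If $\psi\le s$, then $\|A\|\le1/\beta\le2$. If $\psi>s$, we split according to whether $\|\Gamma-\psi I\|\le\psi/2$, and get
$$\|(I+K)^{-1}\|\le\frac{2\|B\|}\psi+\frac{4\|\Gamma-\psi I\|^2}{\psi^2}=O(s/\psi)=O(\beta).$$
Hence $A=O(1)$ in both cases, and $A-I=-ZA=O(\zeta)$.

For the last claim, the identity $A-I=-Z+Z^2-Z^3A$ gives
$$\mathbb E(A_{11}-1)(A_{22}-1)=\mathbb EZ_{11}Z_{22}-\mathbb E\big[Z_{11}(Z^2)_{22}+Z_{22}(Z^2)_{11}\big]+O(\zeta^4).$$
The remainder is at most $C\zeta^2/s$. In the original definition of $K$, its two diagonal entries are independent given $S$. So (F1) gives
$$\mathbb EZ_{11}Z_{22}=\beta^2\,\mathbb E\Big(\operatorname{tr}(\Psi S^{-1})-\frac\psi s\Big)^2\le C\beta^2\frac{\psi(\psi+s)}{s^4}=\frac{C\zeta^2}s .$$

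It remains to bound the expected product of three entries of $Z$. By (4), replacing $Z$ with $L$ changes it by at most $C\zeta^3/\sqrt s\le C\zeta^2/s$. Now $L=\sum_l c_l(\eta_l\eta_l^T-I)$ for independent standard Gaussian vectors $\eta_l\in\mathbb R^2$. The coefficients $c_l$ are the eigenvalues of $\beta\Psi/s$, together with $s+2$ copies of $-\beta\psi/s^2$. They satisfy $|c_l|\le1/s$ and $\sum_l c_l^2\le C\zeta^2$. The summands are independent and centered, so every third moment is at most $C\sum_l|c_l|^3\le C\zeta^2/s$ in absolute value. ∎

### B.2 Proof of the Upper Bound in Theorem 2

**Step 1: Pass from the vocabulary to the population.** For finite $n$,
$$g_n(t)=\frac{(n-d)(n-k)}{n-t}-(n-d-k).$$
Thus $1/4\le g_n'\le1$ on $[0,k]$ when $n\ge2d$. For $C_0$ large, Theorem 1 applies to all $n$ rows and gives
$$\mathbb E\big(d\,\mathcal E-g_n(\tau)\big)^2\le C\frac{(n-d)(n-k)(k-\tau)}{(n-\tau)^3}\le\frac{Ck}n .$$
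Every candidate in the definition of $\Delta$ is at least one, except possibly $V(0)$, which is at least $\sqrt{k/m}$. Hence $\Delta^2\ge k/\max(m,d)$, and
$$\big\|d\,\mathcal E-g_n(\tau)\big\|_{L^2}\le C\Delta/\sqrt{C_0}, \tag{5}$$
with $C$ independent of $C_0$. For $n=\infty$, the left side is zero.

**Step 2: Bound the error without deletion.** Let $r\ge1$, and let $T'$ be the point of $[rs/m,r]$ nearest to $T$. This interval contains $rs/(m-\tau)$, and $m-\hat\tau_0=rs/T'$. Therefore
$$|\hat\tau_0-\tau|=(m-\hat\tau_0)\left|\frac{(m-\tau)T'}{rs}-1\right|\le m\left|\frac{(m-\tau)T}{rs}-1\right|. \tag{6}$$
Since $(k-\tau)/(m-\tau)\le k/m$, Theorem 1 gives $\mathbb E(\hat\tau_0-\tau)^2\le Ckm/(rs)$ when $s\ge s_0$. When $s<s_0$, the same bound follows from $|\hat\tau_0-\tau|\le k$.

**Step 3: Delete columns.** We have $\tau=\operatorname{tr}(\Pi\tilde\Pi)$, where $\Pi$ and $\tilde\Pi$ are the projections in $L^2$ onto the spans of the coordinates of $x$ and of $\tilde x$. Deleting $j$ coordinates subtracts a rank-$j$ projection from each, so it lowers $\tau$ by at most $2j$. Step 2 in dimensions $(d-j,k-j)$ now gives
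$$\|\hat\tau_j-\tau\|_{L^2}\le2j+CV(j).$$
If $\Delta<k$, the minimizing $j$ is less than $k$, and the result follows from (5) and $g_n'\le1$. If $\Delta=k$, it follows from $0\le\mathcal E\le k/d$. ∎

## C Lower Bounds for All Estimators

The proofs use the following construction, which we verify in Appendix C.3.

**Lemma 6.** *Let $1\le a\le d$ and $1\le b\le k$ be integers, and let $0<t\le\min(a,b)/2$. There are two priors on Gaussian laws, with $\tau=0$ and $\tau=t$ respectively, under which the laws of $m$ rows have total variation distance at most*
$$\frac{5t\,(r+a)_+(s+b)_+}{m\sqrt{ab}}+\frac1{100}.$$

### C.1 Proof of the Lower Bound in Theorem 2

It suffices to find two priors whose values of $\tau$ differ by at least $c\Delta$ and whose sample laws are within distance $1/4$. Indeed, (F5) and $g_n'\ge1/4$ then give a lower bound of $c\Delta/16$ for estimating $g_n(\tau)$. By (5), half of this bound holds for estimating $d\,\mathcal E$ once $C_0$ is large. Put $u=(d-m)_+$.

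**Case 1: $m\ge2d$.** Here $\Delta\le V(0)\le2\sqrt{k/m}$. Let $x$ be standard Gaussian, and let the $l$th coordinate of $\tilde x$ be $\rho x_l+\sqrt{1-\rho^2}\,\eta_l$, with independent standard Gaussian noise $\eta_l$. Compare $\rho=1/2$ with $\rho'=1/2+c_1/\sqrt{km}$. The Kullback–Leibler divergence between the samples is at most $Ckm(\rho'-\rho)^2=Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their distance by $1/4$. The values $\tau=k\rho^2$ differ by at least $c_1\sqrt{k/m}$.

**Case 2: $u\ge\Delta/8$.** Apply Lemma 6 with $a=u$, $b=k$ and $t=\Delta/1000$. Since $r+a=0$, the distance is at most $1/100$.

**Case 3: $m<2d$ and $u<\Delta/8$.** Note that $m\ge d-k/8\ge k/2$. We first find an integer $1\le j\le k$ with
$$r+j\ge\Delta/8,\qquad V(j)\ge\Delta/4 .$$

- If $\Delta\ge4$, take $j=\lfloor\Delta/2\rfloor$. Then $j\ge\Delta/4>2u$, so $r+j\ge j/2\ge\Delta/8$. The definition of $\Delta$ gives $V(j)\ge\Delta-j\ge\Delta/2$.
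- If $\Delta<4$, then $u=0$, and we take $j=1$. For $m=d$ we have $V(1)\ge1$. For $m>d$ we have $V(1)\ge V(0)/2\ge\Delta/2$.

Put $r'=r+j$ and $s'=s+j$, so that $1\le r'\le2d$ and $r'\le s'\le m$. Choose
$$a=\lceil r'/2\rceil,\qquad b=\min(k,s'),\qquad t=\Delta/1000.$$
Then $a\le d$ and $\min(a,b)\ge\Delta/16$, so Lemma 6 applies. Also $r+a\le2r'$, $s+b\le2s'$ and $b\ge ks'/(2m)$. Hence
$$\frac{(r+a)_+(s+b)_+}{m\sqrt{ab}}\le8\sqrt{\frac{r's'}{km}}=\frac8{V(j)}\le\frac{32}\Delta .$$
The distance is at most $0.16+0.01<1/4$. ∎

### C.2 Proof of Corollary 3

The upper bound follows from Theorem 2 and Chebyshev's inequality, applied to each candidate.

For the lower bound, observe that the two priors in each case above generate $X$ in the same way. They differ only in how the candidate is generated. Generate both candidates conditionally independently, given $X$ and its parameters, using the higher-score mechanism for one and the lower-score mechanism for the other. Each of the two assignments is within distance $1/4$ of the experiment in which both candidates use the lower-score mechanism. The assignments are thus within distance $1/2$ of each other, and every rule has average error at least $1/4$. ∎

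### C.3 Proof of Lemma 6

**Step 1: Define the priors.** Let $w\in\mathbb R^{d-a}$ and $\tilde w\in\mathbb R^{k-b}$ be independent standard Gaussian vectors. Independently of them, let $v\in\mathbb R^a$ and $\tilde v\in\mathbb R^b$ be jointly Gaussian with identity covariances and cross-covariance $\Omega$. Set
$$x=(w,\ v+\Theta^Tw),\qquad\tilde x=(\tilde w,\ \tilde v+\tilde\Theta^T\tilde w).$$
Then $\tau=\|\Omega\|_F^2$ for all $\Theta$ and $\tilde\Theta$. Under both priors, these two matrices have independent $N(0,M^2)$ entries, with $M$ large. Under the first prior, $\Omega=0$.

The argument is symmetric in the two embeddings, so assume $a\le b$. Let $q=\lfloor b/a\rfloor$ and $\lambda=t/a\le1/2$. Fix $a$ disjoint blocks of $q$ coordinates in $\mathbb R^b$. Under the second prior, draw a uniform permutation $\pi$ of $\{1,\dots,a\}$ and independent uniform vectors $\theta_i\in\{\pm q^{-1/2}\}^q$. Row $i$ of $\Omega$ equals $\sqrt\lambda\,\theta_i$ on block $\pi(i)$ and is zero elsewhere. Then $\Omega\Omega^T=\lambda I$ and $\tau=t$.

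**Step 2: Integrate out the masks.** Condition on the $m$-row sample matrices $W$ and $\tilde W$ of $w$ and $\tilde w$. Their law is the same under both priors. Define
$$N=(I+M^2WW^T)^{-1},\qquad\tilde N=(I+M^2\tilde W\tilde W^T)^{-1},\qquad D=N^{1/2}\tilde N^{1/2}.$$
Multiply the last $a$ columns of $X$ by $N^{1/2}$, and the last $b$ columns of $Y$ by $\tilde N^{1/2}$. After averaging over $\Theta$ and $\tilde\Theta$ with $\Omega$ fixed, the two resulting arrays are jointly Gaussian. They have identity covariances and cross-covariance $\Omega\otimes D$.

Let $\mu_l\in[0,1]$ be the eigenvalues of $DD^T$, and put $\mathcal T=\sum_l\mu_l=\operatorname{tr}(N\tilde N)$. By (F4), the conditional chi-squared divergence satisfies
$$1+\chi^2=\mathbb E_{\Omega,\Omega'}\prod_l\det(I-\mu_l\Omega\Omega'^T)^{-1},$$
where $\Omega'$ is an independent copy of $\Omega$.

**Step 3: Sum over cycles.** The matrix $\Omega\Omega'^T/\lambda$ is a uniform permutation matrix with independent weights, each an average of $q$ random signs. A cycle of length $\ell$ whose weights have product $\omega$ contributes
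$$\prod_l\big(1-(\lambda\mu_l)^\ell\omega\big)^{-1}\le\exp(t_\ell\omega+t_\ell^2\omega^2),\qquad t_\ell=\sum_l(\lambda\mu_l)^\ell\le2^{1-\ell}\lambda\mathcal T .$$
Here we used $-\log(1-h)\le h+h^2$ for $|h|\le1/2$.

Since $\omega$ is an average of $q$ signs times an independent factor in $[-1,1]$, we have $\mathbb Ee^{h\omega}\le e^{h^2/(2q)}$ for all real $h$. Put $y=\lambda^2\mathcal T^2/q$ and $y_\ell=t_\ell^2/q\le4^{1-\ell}y$, and suppose that $y\le1/8$. With $\eta$ an independent standard Gaussian,
$$\mathbb Ee^{t_\ell\omega+t_\ell^2\omega^2}=\mathbb Ee^{t_\ell\omega(1+\sqrt2\eta)}\le\mathbb Ee^{y_\ell(1+2\eta^2)}=\frac{e^{y_\ell}}{\sqrt{1-4y_\ell}}\le1+5y_\ell .$$

Let $n_\ell$ be the number of cycles of length $\ell$. Counting collections of disjoint cycles gives $\mathbb E\prod_\ell\binom{n_\ell}{j_\ell}\le\prod_\ell\ell^{-j_\ell}/j_\ell!$ for all nonnegative integers $j_\ell$. Different cycles have independent weights, so the binomial theorem yields
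$$1+\chi^2\le\mathbb E\prod_\ell(1+5y_\ell)^{n_\ell}\le\exp\Big(\sum_\ell\frac{5y_\ell}\ell\Big)\le e^{7y}\le1+12y .$$
The conditional total variation distance is therefore at most $\frac12\sqrt{\chi^2}\le3\sqrt y$. The bound $3\sqrt y$ holds trivially when $y>1/8$.

**Step 4: Remove the conditioning.** Since $q\ge b/(2a)$, the unconditional distance is at most
$$\frac{3\lambda\,\mathbb E\mathcal T}{\sqrt q}\le\frac{5t\,\mathbb E\mathcal T}{\sqrt{ab}} .$$
The matrices $N$ and $\tilde N$ are independent, and their expectations are multiples of the identity. Hence $\mathbb E\mathcal T=\mathbb E\operatorname{tr}N\cdot\mathbb E\operatorname{tr}\tilde N/m$. As $M\to\infty$, the traces decrease to $m-\operatorname{rank}W=(r+a)_+$ and $m-\operatorname{rank}\tilde W=(s+b)_+$. Taking $M$ large proves the lemma. ∎

## D Non-Gaussian and Quantized Embeddings

### D.1 Proof of Theorem 4(a)

Whiten both embeddings, write $y_i$ for the rows of $Y$, and put $\Omega=\mathbb E[xy^T]$. Then $\|\Omega\|\le1$ and $\|\Omega\|_F^2=\tau$. Fix $\eta>0$, and define
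$$G=(X^TX+\eta mI)^{-1},\qquad N=I-XGX^T,\qquad p=(1+\mathbb E\operatorname{tr}G)^{-1}.$$
Define $\tilde G$, $\tilde N$ and $\tilde p$ from $Y$ in the same way. A subscript $i$ on a matrix means that row $i$ is omitted. The Sherman–Morrison formula gives
$$p_i:=N_{ii}=(1+x_i^TG_ix_i)^{-1},\qquad Gx_i=p_iG_ix_i,\qquad G=G_i-p_iG_ix_ix_i^TG_i,$$
and likewise for $Y$. We write $\approx$ when a difference has $L^2$ norm $O(m^{-1/2})$, with constants depending on $K_0$, $\delta$ and $\eta$.

**Step 1: Quadratic forms concentrate.** Let $M$ be one of $G$, $\tilde G$, $GX^TY\tilde G$ and $m\tilde G\Omega^TG$, possibly multiplied by deterministic matrices of norm at most one. Then $M$ and $M_i$ have norm $O(1/m)$, and $M-M_i$ has rank at most three.

By (1), a bilinear form of $M_i$ in the vectors $x_i,y_i$ has conditional variance $O(1/m)$ given the other rows. Its conditional mean is the trace of $M_i$ against $I$, $\Omega$ or $\Omega^T$. Such a trace changes by $O(1/m)$ when a row is added or removed, so its variance is $O(1/m)$ by the Efron–Stein inequality. Each form is therefore $\approx$ the corresponding expected trace of $M$. In particular, $p_i\approx p$ and $\tilde p_i\approx\tilde p$.

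**Step 2: One embedding.** Let $B$ be deterministic with $\|B\|\le1$. Expanding $\operatorname{tr}B=\operatorname{tr}\big(BG(X^TX+\eta mI)\big)$ over the rows gives
$$\operatorname{tr}B/m\approx(p+\eta)\,\mathbb E\operatorname{tr}(BG). \tag{7}$$
With $B=I$, this says that $p-r/m\approx\eta(1-p)/p\ge0$. Since $r/m\ge\delta/(1+\delta)$, we obtain
$$|p-r/m|\le C_\delta\eta+o(1),\qquad|\tilde p-s/m|\le C_\delta\eta+o(1), \tag{8}$$
where the second bound follows from the same argument for $Y$.

**Step 3: Both embeddings.** Put $t=\tau/m$, and define
$$\alpha_1=\mathbb E\operatorname{tr}(\Omega\tilde G\Omega^T),\qquad\alpha_2=m\,\mathbb E\operatorname{tr}(\tilde G\Omega^TG\Omega),\qquad\alpha_3=\mathbb E\operatorname{tr}(GX^TY\tilde G\Omega^T).$$
Equation (7) for $Y$ gives $\alpha_1\approx t/(\tilde p+\eta)$. Insert $G(X^TX+\eta mI)=I$ into $\alpha_1$, and expand $X^TY$ in $\alpha_3$. By Step 1,
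$$\alpha_1=\eta\alpha_2+\sum_i\mathbb E\,p_i\,x_i^T\Omega\big(\tilde G_i-\tilde p_i\tilde G_iy_iy_i^T\tilde G_i\big)\Omega^TG_ix_i\approx(\eta+p-p\tilde p\,\alpha_1)\,\alpha_2,$$
$$\alpha_3=\sum_i\mathbb E\,p_i\tilde p_i\,y_i^T\tilde G_i\Omega^TG_ix_i\approx p\tilde p\,\alpha_2 .$$
Let $\theta=p\tilde p/\big((p+\eta)(\tilde p+\eta)\big)$. Since $1-\theta t\ge r/m$ is bounded below, these relations give $\alpha_3\approx\theta t/(1-\theta t)$. Finally,
$$(N\tilde N)_{ii}=p_i\tilde p_i\big(1+x_i^TG_iX_i^TY_i\tilde G_iy_i\big),$$
so
$$\frac1m\mathbb E\operatorname{tr}(N\tilde N)\approx p\tilde p\,(1+\alpha_3)\approx\frac{p\tilde p}{1-\theta t}. \tag{9}$$

**Step 4: Remove the regularization.** We have $N=(I+XX^T/(\eta m))^{-1}$. Replacing one row therefore changes each of $N$ and $\tilde N$ by a matrix of rank at most two and norm at most one. By the Efron–Stein inequality, $\operatorname{Var}\operatorname{tr}(N\tilde N)\le Cm$.

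Also $I-P_m\preceq N\preceq I$ and $\operatorname{tr}(I-P_m)\ge r$, and likewise for $Y$. Hence
$$0\le\operatorname{tr}(N\tilde N)-T\le(\operatorname{tr}N-r)+(\operatorname{tr}\tilde N-s).$$
By (8) and $p_i\approx p$, $\tilde p_i\approx\tilde p$, the right side has mean at most $m(C_\delta\eta+o(1))$. Combining this with (8) and (9) gives
$$\limsup_{d\to\infty}\ \frac1m\,\mathbb E\Big|T-\frac{rs}{m-\tau}\Big|\le C_\delta\eta .$$
The left side does not depend on $\eta$, so it is zero. The deterministic inequality (6), together with $\delta d\le r\le s$ and $m\le2d$, completes the proof. ∎

### D.2 Proof of Theorem 4(b)

In this proof, constants depend on $\kappa$ and $Q$. Write $x=u+\sigma\eta$, where $\sigma^2=1/(2\kappa)$, $u\sim N(0,\Sigma-\sigma^2I)$, and $\eta$ is an independent standard Gaussian vector. Decompose
$$(x,\tilde x)=F(u)+\xi,\qquad F(u)=\mathbb E[(x,\tilde x)\mid u].$$
Since $Q$ is bounded and odd almost everywhere, $F$ is Lipschitz and has mean zero. Given $u$, the pairs $(\xi_l,\xi_{d+l})$ are independent and centered, with bounded fourth moments. The conditional covariance of the $l$th pair is a Lipschitz function of $u_l$.

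It suffices to consider symmetric $A$. The Gaussian Poincaré inequality gives $\mathbb E\|AF\|^2\le C\|A\|_F^2$, and then
$$\operatorname{Var}(F^TAF)\le C\,\mathbb E\|AF\|^2\le C\|A\|_F^2 .$$
Conditional independence gives $\mathbb E(F^TA\xi)^2\le C\|A\|_F^2$ and $\operatorname{Var}(\xi^TA\xi\mid u)\le C\|A\|_F^2$. The function $u\mapsto\mathbb E[\xi^TA\xi\mid u]$ is $C\|A\|_F$-Lipschitz, so its variance obeys the same bound. This proves the variance bound for $(x,\tilde x)$ before whitening.

Finally, $\tilde\Sigma\succeq\mathbb E\operatorname{Cov}(\tilde x\mid u)\succeq cI$. Indeed, the conditional covariance is diagonal, the function $h\mapsto\operatorname{Var}Q(h+\sigma\eta_1)$ is positive and continuous, and $\operatorname{Var}u_l\le\kappa$. Both whitening maps thus have bounded norm, and (1) follows. ∎
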